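# A short proof of the closed-loop guarantees for data-driven predictive control with tightened constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Klöppelt, Berberich, Allgöwer and Müller on robust data-driven model predictive control (MPC). The theorem concerns an $n$-step state-feedback scheme for a controllable linear system with persistently exciting data. For initial costs below a given level and sufficiently small disturbances, it asserts recursive feasibility, constraint satisfaction and exponential convergence of the optimal cost to a small level. We view each optimization as a projection onto a convex set and use the fact that the time shift of a plan is nilpotent. This replaces the earlier Lyapunov analysis, covers all positive regularization weights, and gives a rate that depends only on the horizon and the system order. The printed statement needs two conventions: the tightening contains the norm of the whole slack vector, as in the original proof, and the disturbance threshold may depend on the data. Two examples show that it is false without them.

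*Keywords:* data-driven MPC, robust MPC, constraint tightening

## I. Introduction

Data-driven MPC predicts the behavior of a linear system by combining windows of one recorded trajectory. It rests on the fundamental lemma of Willems et al. [1], and the first such schemes are due to Yang and Li [2] and Coulson et al. [3]. Berberich et al. [4] proved practical stability under measurement noise and later added a tightening for output constraints [5]. Klöppelt et al. [6] extended this tightening to process disturbances and a pre-stabilizing feedback. Their main result, [6, Theorem 1], is the subject of this paper.

The proof in [6] checks a candidate solution against the tightened constraints and refers to [4, Theorem 3] for convergence. That analysis constructs a Lyapunov function, bounds it from above near the origin, and chooses the regularization weights in suitable ranges. Berberich et al. [7] found a shorter route through the inherent robustness of nominal MPC. However, it needs a constraint qualification and a sensitivity analysis of quadratic programs, and it excludes output constraints. Yang et al. [8] treat general terminal ingredients under input constraints, again through local Lyapunov bounds and continuity of the optimizer. Wang and Angeli [9] handle state constraints with a different, tube-based controller.

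Our proof rests on the following observation. The optimal plan is the point of least norm in a convex set. Up to a small error, each new plan therefore lowers the cost by at least its squared distance from the shifted old plan. A plan that is only ever shifted becomes zero within one horizon. Hence the cost remaining after one horizon is bounded by a multiple of the cost already removed, which gives exponential convergence. The argument needs no local upper bound on the value function, no tuning of weights and no comparison with a nominal controller.

Several ingredients are borrowed. Lemma 2 is [6, Lemma 2], which follows [4], and we reprove it. The candidate built from a shift, a deadbeat correction and a pseudoinverse comes from [4]–[6]. We start it at the measured state, as in model-based constraint tightening [10], which leaves a spare margin that absorbs the deadbeat correction. The projection inequality is classical, as is its use for summing squared increments in projection methods [11]. We are not aware of an earlier combination of it with the nilpotency of the shift.

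Section II introduces the system and the data. Section III recalls the scheme and proves the theorem. Section IV justifies the two conventions by examples, and Section V concludes.

*Notation:* For a finite sequence $s$, the vector $s_{[a,b]}$ stacks $s_a,\dots,s_b$. The Hankel matrix $H_L(s)$ has the columns $s_{[0,L-1]},s_{[1,L]},\dots$. We write $[a;b]$ for vertical stacking and $\|x\|_Q^2=x^\top Qx$. Matrix norms are induced norms.

## II. Problem setup and preliminaries

Consider $x_{k+1}=Ax_k+Bu_k+w_k$ with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and a controllable pair $(A,B)$. With the pre-stabilizing feedback $u_k=Kx_k+\nu_k$ and $A_K=A+BK$, the system becomes

$$x_{k+1}=A_Kx_k+B\nu_k+w_k,\qquad \|w_k\|_\infty\le\varepsilon. \tag{1}$$

The bound $\varepsilon>0$ is called $w_{\max}$ in [6]. The constraint sets are $\mathbb X=\{\|x\|_\infty\le x_{\max}\}$ and $\mathbb U=\{\|u\|_\infty\le u_{\max}\}$, with $x_{\max},u_{\max}>0$. A *nominal response* is a state sequence of (1) with $w=0$.

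An experiment applies inputs $\nu^d_0,\dots,\nu^d_{N-1}$ to (1) from a state $x_0^d$ and records $x^d_0,\dots,x^d_N$. We write $x^d=\hat x^d+d^d$, where $\hat x^d$ is the nominal response from $x_0^d$. The prediction horizon is $L\ge n$.

**Assumption 1.** The input $\nu^d$ is persistently exciting of order $L+n+1$, that is, $H_{L+n+1}(\nu^d)$ has full row rank.

We quote one result, the rank form of the fundamental lemma.

**Lemma 1** ([1, Corollary 2(iii)]; [12, Theorem 1(i)]). *If $(A_K,B)$ is controllable and $\nu^d$ is persistently exciting of order $L+n$, then*

$$H=\begin{bmatrix}H_L(\nu^d)\\ H_1(\hat x^d_{[0,N-L]})\end{bmatrix}$$

*has full row rank.*

Feedback preserves controllability, so $G=H^\dagger$ satisfies $HG=I$. We set $c_{pe}=\|G\|_1$. This number depends on the experiment $(\nu^d,x_0^d)$ but not on the disturbances.

In [6], the lower block of $H$ is printed one column short. If one instead deletes the last column of both blocks, Assumption 1 and Lemma 1 still give full row rank. One then takes for $G$ the pseudoinverse with a zero row appended, and nothing below changes.

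## III. Data-driven state-feedback predictive control

Subsection III-A restates the controller of [6]. Subsection III-B proves its guarantees, and Subsection III-C discusses which system constants the proof needs.

### A. MPC scheme

A *plan* is a tuple $z=(\bar\nu,\bar x,\alpha,\sigma)$. It consists of inputs $\bar\nu_0,\dots,\bar\nu_{L-1}$, states $\bar x_0,\dots,\bar x_L$ with $\bar x_L=0$, a vector $\alpha\in\mathbb R^{N-L+1}$ and slacks $\sigma_0,\dots,\sigma_L\in\mathbb R^n$. For $Q,R\succeq0$ and $\lambda_\alpha,\lambda_\sigma>0$, its cost is

$$|z|^2=\sum_{k=0}^{L-1}\left(\|\bar\nu_k\|_R^2+\|\bar x_k\|_Q^2\right)+\lambda_\alpha\varepsilon\|\alpha\|_2^2+\frac{\lambda_\sigma}{\varepsilon}\|\sigma\|_2^2 .$$

Thus $|\cdot|$ is a Euclidean seminorm on the vector space of plans.

We say that a pair $(\nu,x)\in\mathbb R^m\times\mathbb R^n$ *has margin* $\mu$ if

$$\|x\|_\infty+\mu\le x_{\max},\qquad \|\nu\|_\infty+\|Kx\|_\infty+\|K\|_\infty\,\mu\le u_{\max}.$$

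Margin $0$ implies $x\in\mathbb X$ and $Kx+\nu\in\mathbb U$. By the triangle inequality,

$$(\nu,x)\text{ has margin }\mu\ \text{ and }\ \|x'-x\|_\infty+\mu'\le\mu\quad\Longrightarrow\quad(\nu,x')\text{ has margin }\mu'. \tag{2}$$

The optimal control problem is

$$\begin{aligned}J_L^*(x_t)=\min_z\ &|z|^2\\ \text{s.t. }\ &\bar\nu=H_L(\nu^d)\alpha,\quad \bar x+\sigma=H_{L+1}(x^d)\alpha,\quad \bar x_0=x_t,\\ &(\bar\nu_k,\bar x_k)\text{ has margin }T_k(z)\quad\text{for }0\le k<L,\end{aligned} \tag{3}$$

with the tightening

$$T_k(z)=a_{u,k}\|\bar\nu\|_1+a_{\alpha,k}\|\alpha\|_1+a_{\sigma,k}\|\sigma\|_\infty+a_{c,k}. \tag{4}$$

This covers both tightened constraints of [6], because the input coefficients $b$ there equal $\|K\|_\infty$ times the state coefficients $a$. The problem is solved at the times $t=0,n,2n,\dots$, and the first $n$ inputs of the optimal plan are applied to (1).

The coefficients are built from the controllability constant $\Gamma$ of [6], for which any number $\Gamma\ge0$ will do here, and from bounds

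$$\rho_k\ge\|A_K^k\|_\infty,\qquad \bar d_k\ge\varepsilon\sum_{i=0}^{k-1}\|A_K^i\|_\infty .$$

In particular, $\bar d_n\ge\varepsilon$. As in the proof in [6], these bounds have the natural scaling: $\rho_k\le\kappa$ and $\bar d_k\le\kappa\varepsilon$ for a fixed $\kappa$. Let

$$c_{\alpha,k}=\rho_k\bar d_{N-L}+\bar d_{N-L+k},\qquad c_{\sigma,k}=\rho_k+1 .$$

For $k<n$, set $(a_{u,k},a_{\alpha,k},a_{\sigma,k},a_{c,k})=(0,c_{\alpha,k},c_{\sigma,k},\bar d_k)$. With the abbreviation $g_k=c_{pe}(a_{\alpha,k}+a_{\sigma,k}\bar d_{N-1})$, the recursion of [6] for $0\le k<L-n$ reads

$$\begin{aligned}a_{u,k+n}&=a_{u,k}+g_k,\\ a_{\alpha,k+n}&=c_{\alpha,k+n}+\Gamma a_{u,k+n}c_{\alpha,L-1},\\ a_{\sigma,k+n}&=c_{\sigma,k+n}+\Gamma a_{u,k+n}c_{\sigma,L-1},\\ a_{c,k+n}&=a_{c,k}+ng_k(x_{\max}+\bar d_n)+(a_{\sigma,k}+1)\bar d_n .\end{aligned} \tag{5}$$

All coefficients are nonnegative, so the feasible set of (3) is closed and convex. A feasible plan is determined by $(\alpha,\sigma)$, and the cost is positive definite in these variables. Hence a feasible problem has a unique minimizer.

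**Remark 1.** The problem displayed in [6] has $\|\sigma_k\|_\infty$ in place of $\|\sigma\|_\infty$ in (4). The proof there uses $\|\sigma\|_\infty$, as does the scheme in [5]. Example 1 shows that the subscript has to be read as a misprint.

### B. Theoretical guarantees

Let $D_k=H_1(d^d_{[k,N-L+k]})$ for $0\le k\le L$. Bounding each column gives

$$\|D_k\alpha\|_\infty\le\bar d_l\|\alpha\|_1\qquad\text{whenever }N-L+k\le l\le N. \tag{6}$$

We begin with the prediction error.

**Lemma 2.** *Let $z$ be feasible at $x_t$, and let $\hat x$ be the nominal response to $\bar\nu$ from $x_t$. Then, for $0\le k\le L$,*

$$\|\hat x_k-\bar x_k\|_\infty\le e_k:=c_{\alpha,k}\|\alpha\|_1+c_{\sigma,k}\|\sigma\|_\infty .$$

*Proof.* Put $r_k=\sigma_k-D_k\alpha$. By linearity, $\bar x+r=H_{L+1}(\hat x^d)\alpha$ is the nominal response to $\bar\nu$ from $x_t+r_0$. Hence $\hat x_k-\bar x_k=r_k-A_K^kr_0$, and (6) gives the bound. ∎

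The closed-loop guarantees are as follows.

**Theorem 1.** *Let Assumption 1 hold, let $V_{\rm ROA},\lambda_\alpha,\lambda_\sigma>0$ be arbitrary, and put $M=\lceil L/n\rceil$. There are $\bar\theta,C>0$ with $C\bar\theta\le V_{\rm ROA}$, independent of $\varepsilon$ and depending on the data only through $N$, with the following property. If*

$$\theta:=(1+c_{pe})\sqrt\varepsilon\le\bar\theta\qquad\text{and}\qquad J_L^*(x_0)\le V_{\rm ROA},$$

*then, for all disturbances bounded by $\varepsilon$:*

*(i) Problem (3) is feasible at every optimization time $t=jn$, $j\ge0$.*

*(ii) The closed loop satisfies $x_t\in\mathbb X$ and $u_t\in\mathbb U$ for all $t\ge0$, and*

$$J_L^*(x_{jn})\le\Big(\frac{M}{M+1}\Big)^{\lfloor j/M\rfloor}J_L^*(x_0)+C\theta\qquad\text{for all }j\ge0. \tag{7}$$

This contains [6, Theorem 1], whose proof likewise treats feasibility and cost at the optimization times. That theorem asks for ranges of $\lambda_\alpha,\lambda_\sigma$, constants $\bar w_{\max},\bar c_{pe}>0$, and a continuous, strictly increasing $\beta:[0,\bar w_{\max}]\to[0,V_{\rm ROA}]$ with $\beta(0)=0$. Feasibility, constraint satisfaction and exponential convergence to $J_L^*\le\beta(\bar w_{\max})$ are to hold whenever

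$$\varepsilon\le\min\{\bar w_{\max},\ \bar c_{pe}/c_{pe}\}. \tag{8}$$

For a given experiment, or for all experiments with $c_{pe}\le c^*$ at once, we may take any positive ranges, any $\bar c_{pe}>0$, and

$$\bar w_{\max}=\frac{\bar\theta^2}{(1+c^*)^2},\qquad \beta(s)=C(1+c^*)\sqrt s .$$

Then (8) gives $\theta\le\bar\theta$ and $C\theta\le\beta(\varepsilon)\le\beta(\bar w_{\max})\le V_{\rm ROA}$.

Example 2 shows that no choice of constants in (8) serves all experiments at once. Such a choice does exist if $c_{pe}$ is squared in (8), in line with [4], where $c_{pe}$ denotes a squared norm. In that case take $\bar w_{\max}=\bar c_{pe}=\bar\theta^2/4$ and $\beta(s)=2C\sqrt s$.

*Proof of Theorem 1.* Constants in $O(\cdot)$ depend only on $A,B,K,Q,R,L,N,\kappa,\Gamma,x_{\max},u_{\max},V_{\rm ROA},\lambda_\alpha,\lambda_\sigma$. We take $\bar\theta\le1$ small in terms of these quantities. Since $(1+c_{pe})\varepsilon=\theta\sqrt\varepsilon\le1$, induction in (5) gives

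$$a_{u,k},\ a_{c,k},\ g_k=O(\theta\sqrt\varepsilon),\qquad a_{\alpha,k}=O(\varepsilon),\qquad a_{\sigma,k}=O(1). \tag{9}$$

Let $S$ be the linear map on plans that drops the first $n$ entries of $\bar\nu$ and $\bar x$, appends zeros, and sets $\alpha$ and $\sigma$ to zero. Then

$$|Sz|\le|z|,\qquad S^M=0. \tag{10}$$

In Steps 1 and 2, $z$ is a feasible plan at $x_t$ with $|z|^2\le2V_{\rm ROA}$, and its first $n$ inputs are applied.

**Step 1: the constraints hold.** For $k<n$, Lemma 2 gives $\|x_{t+k}-\bar x_k\|_\infty\le e_k+\bar d_k=T_k(z)$. By (2), the pair $(\bar\nu_k,x_{t+k})$ has margin $0$. Thus $x_{t+k}\in\mathbb X$ and $u_{t+k}\in\mathbb U$.

**Step 2: some plan $z'$ with $|z'-Sz|=O(\theta)$ is feasible at $x_{t+n}$.** The constraints give $\bar\nu,\bar x=O(1)$. The cost bound gives $\alpha=O(1/\sqrt\varepsilon)$ and $\sigma=O(\sqrt\varepsilon)$, so $e_k=O(\sqrt\varepsilon)$.

Let $\nu^0$ be the input part of $Sz$, and put $\alpha^0=G[\nu^0;x_{t+n}]$. Let $y_0,\dots,y_{L-n}$ be the beginning of the nominal response to $\nu^0$ from $x_{t+n}$. Since $y_k=\hat x_{k+n}+A_K^k(x_{t+n}-\hat x_n)$, Lemma 2 gives

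$$\|y_k-\bar x_{k+n}\|_\infty\le e_{k+n}+\rho_k\bar d_n=O(\sqrt\varepsilon),\qquad 0\le k\le L-n. \tag{11}$$

Hence $x_{t+n}=O(1)$ and $\alpha^0=O(c_{pe})$, and both $y_{L-n}$ and $D_L\alpha^0$ are $O(\sqrt\varepsilon)$. By controllability, we can continue $y$ for $n$ steps to $y_L=-D_L\alpha^0$, using inputs and states of size $O(\sqrt\varepsilon)$. (We aim at this point rather than $0$ because (5) contains $\bar d_{N-1}$, whereas $D_L$ requires $\bar d_N$.) Let $\bar\nu'$ be $\nu^0$ with its last $n$ entries replaced by these inputs, and set

$$\alpha'=G[\bar\nu';x_{t+n}],\qquad (\bar x'_k,\sigma'_k)=\begin{cases}(y_k,\ D_k\alpha'),&k<L,\\ (0,\ D_L(\alpha'-\alpha^0)),&k=L.\end{cases}$$

Because $HG=I$, we have $H_L(\nu^d)\alpha'=\bar\nu'$ and $H_{L+1}(\hat x^d)\alpha'=y$. So $z'$ satisfies the equations in (3). By construction and (6),

$$\|\bar\nu'-\nu^0\|_1=O(\sqrt\varepsilon),\quad \|\alpha'-\alpha^0\|_1=O(\theta),\quad \|\sigma'\|_\infty\le\bar d_{N-1}\|\alpha^0\|_1+O(\theta\varepsilon). \tag{12}$$

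The inputs and states of $z'-Sz$ are $O(\sqrt\varepsilon)$, while $\sqrt\varepsilon\,\alpha'$ and $\sigma'/\sqrt\varepsilon$ are $O(\theta)$. Therefore $|z'-Sz|=O(\theta)$.

We now check the margins. Insert (9), (12) and $\|\alpha^0\|_1\le c_{pe}(\|\bar\nu\|_1+n\|x_{t+n}\|_\infty)$ into (4) to get

$$T_k(z')\le(a_{u,k}+g_k)\|\bar\nu\|_1+ng_k\|x_{t+n}\|_\infty+a_{c,k}+O(\theta\varepsilon). \tag{13}$$

For $k\ge L-n$, the quantities $\bar\nu'_k$, $\bar x'_k$ and $T_k(z')$ are all $O(\sqrt\varepsilon)$, so the margin condition holds for small $\bar\theta$. For $k<L-n$, the recursion (5) and $a_{\sigma,k}\ge\rho_k$ give

$$T_{k+n}(z)\ge(a_{u,k}+g_k)\|\bar\nu\|_1+ng_kx_{\max}+a_{c,k}+(e_{k+n}+\rho_k\bar d_n)+\bar d_n. \tag{14}$$

At $k=0$, (11) and (14) show that $\|x_{t+n}-\bar x_n\|_\infty\le T_n(z)$, so $\|x_{t+n}\|_\infty\le x_{\max}$. Adding (11) and (13) and comparing with (14) now yields

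$$\|\bar x'_k-\bar x_{k+n}\|_\infty+T_k(z')\le T_{k+n}(z)-\bar d_n+O(\theta\varepsilon)\le T_{k+n}(z)$$

for small $\bar\theta$, because $\bar d_n\ge\varepsilon$. Since $\bar\nu'_k=\bar\nu_{k+n}$, rule (2) gives the required margin.

**Step 3: convergence.** Let $z^+$ be the optimal plan at $x_{t+n}$. It minimizes $|\cdot|^2$ over a convex set containing $z'$. Hence $\langle z^+,z'-z^+\rangle\ge0$, which is equivalent to

$$|z^+|^2+|z^+-z'|^2\le|z'|^2 .$$

All seminorms here are $O(1)$, so replacing $z'$ by $Sz$ changes each side by $O(\theta)$. For a constant $C_0>0$, this gives

$$|z^+|^2+|z^+-Sz|^2\le|Sz|^2+C_0\theta\le|z|^2+C_0\theta. \tag{15}$$

Put $C=M^2C_0$ and decrease $\bar\theta$ so that $C\bar\theta\le V_{\rm ROA}$.

Write $z_j$ for the optimal plan at time $jn$, and $J_j=|z_j|^2$. We prove feasibility and (7) by induction on $j$, the case $j=0$ being clear. Suppose both hold for all $i<j$. Then $J_i\le2V_{\rm ROA}$ for these $i$. So $z_j$ exists by Step 2, and (15) applies to each pair $(z_i,z_{i+1})$ with $i<j$.

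If $j<M$, then (15) gives $J_j\le J_0+jC_0\theta$, which implies (7). If $j\ge M$, then $S^M=0$ gives the telescoping identity

$$z_j=\sum_{i=j-M}^{j-1}S^{\,j-1-i}(z_{i+1}-Sz_i).$$

By (10), the Cauchy–Schwarz inequality and (15),

$$J_j\le M\sum_{i=j-M}^{j-1}|z_{i+1}-Sz_i|^2\le M(J_{j-M}-J_j)+C\theta .$$

Equivalently,

$$J_j-C\theta\le\frac M{M+1}\,(J_{j-M}-C\theta),$$

and (7) for $j$ follows from (7) for $j-M$. This completes the induction. Step 1, applied to every $z_j$, gives the constraints at all times. ∎

**Remark 2.** The proof in [6] also asserts invariance of $\{J_L^*\le V_{\rm ROA}\}$ as an intermediate step. We do not need it, but for $Q\succ0$ it follows from (15). Since $|Sz_j|^2\le J_j-\|x_{jn}\|_Q^2$, the cost can rise only if $x_{jn}=O(\sqrt\theta)$. In that case, take a deadbeat input $\bar\nu=O(\sqrt\theta)$, its nominal response, $\alpha=G[\bar\nu;x_{jn}]$ and $\sigma_k=D_k\alpha$. For small $\bar\theta$ this plan is feasible by (9) and has cost $O(\theta)$. Hence $J_{j+1}\le J_j+C_0\theta=O(\theta)\le V_{\rm ROA}$.

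### C. Role of the system constants

Klöppelt et al. estimate $\Gamma$ and $c_{pe}$ from noisy data, without a guarantee that the estimates are upper bounds. For sufficiently small disturbances, no such guarantee is needed.

First, the proof above works for every $\Gamma\ge0$, including $\Gamma=0$. Second, fix the experiment and let $\tilde c_{pe}$ be defined like $c_{pe}$, with $x^d$ in place of $\hat x^d$. The pseudoinverse is continuous at a matrix of full row rank, so $\tilde c_{pe}\to c_{pe}$ as $\varepsilon\to0$, uniformly in the disturbances. Using $\tilde c_{pe}$ in $g_k$ preserves (9) and (14), and it adds a term $O(\varepsilon|\tilde c_{pe}-c_{pe}|)$ to (13). The spare margin $\bar d_n\ge\varepsilon$ absorbs this term as well.

These observations are qualitative, because the admissible disturbance level still depends on the unknown system.

## IV. Examples

Both examples use $K=0$, $L=2$, $Q=I$, $R=1$, $x_{\max}=u_{\max}=1$ and data recorded with zero disturbance. The weights $\lambda_\alpha,\lambda_\sigma>0$ are arbitrary and fixed. We put $h=\varepsilon^{3/4}$ and let $\varepsilon\to0$.

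**Example 1 (the norm $\|\sigma_k\|_\infty$ does not suffice in (4)).** Fix an experiment satisfying Assumption 1, and let

$$A=\begin{bmatrix}0&2\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad x_0=\begin{bmatrix}0\\ \tfrac12+h\end{bmatrix}.$$

Consider the plan with $\bar\nu=0$, $\bar x_0=x_0$, $\bar x_1=[1-2h;0]$, $\sigma_0=[0;-2h]$, $\sigma_1=\sigma_2=0$ and $\alpha=G[\bar\nu;x_0+\sigma_0]$. It satisfies the equations in (3). With $\|\sigma_k\|_\infty$ in (4), its tightening is $O(h)$ at $k=0$ and $O(\varepsilon)$ at $k=1$. It is therefore feasible for small $\varepsilon$, and its cost tends to $5/4$.

However, for $w_0=0$ the first entry of $x_1$ is $1+2h$, whatever the input. So constraint satisfaction fails for $V_{\rm ROA}=2$.

**Example 2 (the constants in (8) must depend on the data).** Take $n=m=1$, $A=0$, $B=1$ and

$$x^d=h\,(0,0,0,0,1,0,0,0,1,4,0),\qquad \nu_k^d=x^d_{k+1}.$$

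Assumption 1 holds, and $c_{pe}$ is proportional to $1/h$. Thus $c_{pe}\varepsilon\to0$, and (8) eventually holds for any fixed $\bar w_{\max},\bar c_{pe}$. The rows $p_0,p_1,p_2$ of $H_3(x^d)/h$ satisfy $p_0p_0^\top=2$, $p_1p_0^\top=4$ and $p_2p_0^\top=0$.

First omit the margin conditions from (3) and take $x_t=1$. The plan with $h\alpha=p_0^\top/2$ and $\sigma=0$ is feasible and costs $9+\lambda_\alpha/(2\sqrt\varepsilon)$. Hence the minimizer satisfies $\sigma\to0$, $\|h\alpha\|_2^2\le\frac12+o(1)$ and $p_0h\alpha=1+\sigma_0\to1$. It follows that

$$\|h\alpha-p_0^\top/2\|_2^2=\|h\alpha\|_2^2-p_0h\alpha+\tfrac12\to0 .$$

So $\bar\nu\to(2,0)$, $\bar x\to(1,2,0)$, and the optimal cost tends to infinity. For general $x_t$, the minimizer is $x_t$ times this one.

The bounds (9) need only $(1+c_{pe})\varepsilon\le1$, and they show that the tightening of this minimizer tends to zero. For small $\varepsilon$ and $|x_t|\le1/4$, it therefore solves (3), and the controller is linear with gain close to $2$. For small $\varepsilon$ and $|x_t|>1/4$, the optimal cost exceeds $2V_{\rm ROA}$ even without the margin conditions.

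Now start at $x_0=0$, where $J_L^*=0$, and choose $w_t=\pm\varepsilon$ with the sign of $x_t$. Then $|x_{t+1}|\ge|x_t|+\varepsilon$ whenever $|x_t|\le1/4$. Either (3) becomes infeasible, or $J_L^*(x_t)>2V_{\rm ROA}$ infinitely often. In both cases the conclusion fails although (8) holds.

## V. Conclusion

We proved the state-feedback theorem of Klöppelt et al. from two facts: the shifted plan lies close to a feasible plan, and optimization projects onto a convex set. For sufficiently small disturbances and any positive regularization weights, the excess of the optimal cost over a residual level shrinks by the factor $M/(M+1)$ every $M=\lceil L/n\rceil$ optimizations. The output-feedback extension in [6] uses a different tightening and is not treated here. Computing the admissible disturbance level from data alone is left for future work.
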